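\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mB}{\boldsymbol B}
\newcommand{\mM}{\boldsymbol M}
\newcommand{\mP}{\boldsymbol P}
\newcommand{\mQ}{\boldsymbol Q}
\newcommand{\mZ}{\boldsymbol Z}
\newcommand{\mPi}{\boldsymbol \Pi}
\newcommand{\taub}{\tau_{\downarrow b}}
\newcommand{\uX}{\underline X}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

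\title[Small levels of Markov-modulated AIMD processes]{Passage to small levels for Markov-modulated additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how long a finite-state Markov-modulated additive-increase and multiplicative-decrease process needs to fall below a small level $b$. The phase chain is irreducible, the starting level is fixed and positive, and the parameters are otherwise arbitrary.
We obtain the mean passage time, and each entry of the downward passage matrix at a fixed positive discount rate, with relative error $O(1/\log(1/b))$.
The leading term is log-normal, and its scale is the maximal mean of the logarithmic decreases over the cycles of the phase graph.
Its centre is a max-plus eigenvector selected by a Perron root condition, and ties in this selection can produce powers of $\log(1/b)$.
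The remaining factor is periodic in a logarithmic variable. For the mean passage time this factor is never constant, even when the logarithmic decreases are rationally independent.
It follows that the running infimum is almost surely equivalent to an explicit deterministic function and has Gumbel fluctuations around an oscillating centre.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
An additive-increase and multiplicative-decrease (AIMD) process rises linearly and loses a fraction of its level at random epochs.
Such processes describe the congestion window of TCP, and their stationary laws are closely related to exponential functionals of compound Poisson processes; see~\cite{GRZ}.
Scalar exit problems were studied in~\cite{HKPS}.
D'Auria and Palmowski~\cite{DP} treat a Markov-modulated model in which a jump from phase $i$ multiplies the level by $p_i$ and moves the phase according to a stochastic matrix $\mQ$.
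They express the spatial transform of the downward passage matrix $\mZ(w;x\downarrow b)$ as a series over phase words, and they study reflection at the running infimum $\uX_t$ by a method of steps whose length diverges as the infimum approaches zero.

Here we ask how fast the infimum does approach zero, that is, how long it takes to reach a small level $b$.
The process can only get there through a long burst of closely spaced jumps.
In the model of~\cite{DP} every decrease is also a transition of the phase, so the strongest decrease cannot in general be repeated, and the burst must follow a path in the graph of $\mQ$.
The problem therefore has a combinatorial part which is absent in the scalar case.

For a single factor $p$, the relevant quantity is the left tail of $\sum_l p^l\xi_l$ with independent exponential variables $\xi_l$; this law is studied in~\cite{BBY}.
Log-normal asymptotics with a periodic correction go back to de Bruijn's work on Mahler's partition problem~\cite{dB}; see~\cite{KM} for the pantograph equation and~\cite{DLL} for series with deterministic weights.
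Drmota, Fuchs, Hwang and Neininger~\cite[Proposition~1]{DFHN} give the exact asymptotics of the density for $p=1/2$, with relative error $O(1/\log(1/b))$.
Dyszewski, Gantert, Johnston, Prochno and Schmid~\cite[Theorems~2.2 and~2.3]{DGJPS} find the tail up to constant factors for every $p$, and deduce an almost sure law for the minimum of such sums over a tree.
The scalar analysis has an explicit infinite product at its disposal, which is lost once the factors are random.
Exponential functionals of L\'evy processes are surveyed in~\cite{MS}, and tails at infinity under Markov modulation are treated in~\cite{AB}.
We know of no earlier exact asymptotics at zero in the modulated case.

We solve the problem for every irreducible $\mQ$ and every fixed starting point $(x,i)$ with $x>0$.
Let $\mu$ be the largest mean of $\log(1/p_k)$ along a cycle of phases.
We construct explicit real numbers $u_j$ and integers $\kappa_j\ge0$ such that, for fixed $w>0$ and $b\downarrow0$,
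\begin{equation}\label{eq:intro}
\mZ_{ij}(w;x\downarrow b)=\frac{n^{\kappa_j}e^{n-\mu n^2/2}}{\sqrt{2\pi n}}\bigl(\omega_j(n)+O(1/n)\bigr),
\qquad\text{where } b=ne^{u_j-\mu n},\quad n\to\infty .
\end{equation}
The function $\omega_j$ is positive and periodic, and it is the only part of the main term that depends on $(w,x,i)$. It is obtained as a limit and not, in general, in closed form.
The reciprocal of the mean passage time satisfies a formula of the same type.
With $u_*=\min_ju_j$, we deduce that almost surely
\begin{equation}\label{eq:intro.inf}
\uX_t\sim e^{u_*-1}\sqrt{\frac{2\log t}{\mu}}\;e^{-\sqrt{2\mu\log t}},\qquad t\to\infty .
\end{equation}

Two points in the argument have no scalar counterpart.
The first is the choice of $u$.
A Gaussian substitution in the spatial recursion requires $u$ to be a max-plus eigenvector of the phase graph, and when several cycles attain $\mu$ there can be many such vectors, even up to an additive constant.
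We show that the correct one is the largest for which an associated nonnegative matrix has spectral radius at most one.
The integers $\kappa_j$ are determined by chains of classes of that matrix.

The second is the behaviour of the periodic factor.
In the renewal theory of power tails, oscillations disappear under a non-lattice condition; see~\cite{Goldie}.
Here the undiscounted factor is nonconstant for all values of the parameters, and we identify its exact strip of analyticity.
Since no product formula is available, the proof uses the almost periodicity of a Mellin transform on a vertical line.

Section~\ref{sec:model} recalls the model and its regenerative structure.
The vector $u$ and the integers $\kappa_j$ are constructed in Section~\ref{sec:cycles}.
In Section~\ref{sec:recursion} we solve the spatial recursion asymptotically and invert the transform.
Section~\ref{sec:downward} contains the proof of~\eqref{eq:intro} and the joint limit law of the passage time, the undershoot and the phase.
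The oscillation is the subject of Section~\ref{sec:oscillation}, and the running infimum that of Section~\ref{sec:infimum}.

\section{Model and notation}\label{sec:model}
We use the model of~\cite{DP}.
The phase space is $E=\{1,\ldots,m\}$, and each phase $i$ has parameters $c_i>0$, $\lambda_i>0$ and $p_i\in(0,1)$.
While $J(t)=i$, the level $X(t)$ has slope $1/c_i$, and the state jumps from $(y,i)$ to $(p_iy,j)$ at rate $\lambda_iq_{ij}$.
Throughout, the stochastic matrix $\mQ=(q_{ij})$ is \emph{irreducible}, with stationary law $\pi$, and the starting point $(x,i)$ is fixed with $x>0$.
Put
$$
\theta_k=c_k\lambda_k,\qquad \ell_k=\log(1/p_k),\qquad z_k=c_k(\lambda_k+w),\qquad \nu=\Bigl(\sum_k\pi_k/\lambda_k\Bigr)^{-1}.
$$
A bar above or below a parameter denotes its maximum or minimum over $E$.
For a phase word $\alpha$, we write $p_\alpha$ for the product of the factors of its letters.
Constants may depend on the model and on $(w,x,i)$.
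We study
$$
\taub=\inf\{t\ge0:X(t)\le b\},\qquad
\mZ_{ij}(w;x\downarrow b)=\bE_{x,i}[e^{-w\taub};J(\taub)=j],
$$
and $\uX_t=\inf_{s\le t}X(s)$.

Let $T_0=0$, let $T_1<T_2<\cdots$ be the jump epochs, and set $(X_N,J_N)=(X(T_N),J(T_N))$.
The variables $\xi_N=\lambda_{J_N}(T_{N+1}-T_N)$ are independent standard exponentials, independent of the chain $(J_N)$, and
\begin{equation}\label{eq:embedded}
X_{N+1}=p_{J_N}\bigl(X_N+\xi_N/\theta_{J_N}\bigr).
\end{equation}
The process regenerates when it climbs through its starting point, that is, at
$$
\sigma=\inf\{t>0:X(t-)=X(t)=x,\ J(t)=i\}.
$$
We call the pieces of the path between successive regenerations \emph{excursions}.
Let $(I_l)_{l\ge0}$ be the stationary time reversal of the chain with matrix $\mQ$, and put
\begin{equation}\label{eq:R}
R_l=\frac{\theta_{I_l}}{p_{I_1}\cdots p_{I_l}},\qquad l\ge0 .
\end{equation}

\begin{lemma}[Regeneration]\label{lem:regeneration}
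The expectations $\bE_{y,k}\sigma$ and $\bE_{y,k}\#\{N:T_N<\sigma\}$ are bounded over $0<y\le x$ and $k\in E$. The function
\begin{equation}\label{eq:stationary}
\Lambda_j(b)=\frac{1}{\bE_{x,i}\sigma}\sum_{N\ge1}\Pr_{x,i}(T_N<\sigma,\ X_N\le b,\ J_N=j)
\end{equation}
does not depend on $(x,i)$, and
\begin{equation}\label{eq:product}
\int_0^\infty e^{-sy}\,d\Lambda_j(y)=\nu\,\bE\Bigl[\prod_{l\ge1}(1+s/R_l)^{-1};\,I_0=j\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:embedded}, there is $K\ge x$ such that $\bE[X_{N+1}\mid X_N,J_N]\le X_N-1$ on $\{X_N>K\}$.
Hence, from level $y$, the embedded chain enters $[0,K]$ after at most $y$ steps on average.
From any state in $[0,K]\times E$ it can follow a word of bounded length that ends in $i$, with holding times so short that the final level is below $x$, and then make no jump for a time $c_ix$.
This event has probability bounded away from zero, and $\sigma$ occurs during it.
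Geometric trials give the bound on the number of jumps.
The bound on $\bE_{y,k}\sigma$ follows because each holding time has conditional mean at most $1/\underline\lambda$.

By the renewal-reward theorem, $\Lambda_j(b)$ is the long-run rate of jumps into $[0,b]\times\{j\}$. The total jump rate is $\nu$.
Two solutions of~\eqref{eq:embedded} driven by the same phases and the same $\xi_N$ approach each other geometrically fast.
The long-run law of $(X_N,J_N)$ is therefore that of the stationary solution.
Iterating~\eqref{eq:embedded} backwards shows that this is the law of $(\sum_{l\ge1}\xi_l/R_l,I_0)$, with $(\xi_l)$ independent of $(I_l)$. This gives~\eqref{eq:product}.
\end{proof}

\section{Critical cycles and the selected potential}\label{sec:cycles}
The phase graph has an edge $k\to j$ when $q_{kj}>0$. Define
\begin{equation}\label{eq:mu}
\mu=\max\Bigl\{\frac{\ell_{k_1}+\cdots+\ell_{k_l}}{l}:\ k_1\to\cdots\to k_l\to k_1\text{ is a cycle}\Bigr\}>0,
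\end{equation}
and give the edge $k\to j$ the cost $\mu-\ell_k$.
Every cycle has nonnegative cost. The cycles of cost zero, and their edges, are called \emph{critical}.
Let $C_1,C_2,\ldots$ be the strongly connected components of the graph formed by the critical edges, and choose a phase $o_a$ in each $C_a$.
Let $D(k,j)$ be the least cost of a path from $k$ to $j$, where the empty path is allowed.
These are standard notions of max-plus spectral theory; see~\cite{BCOQ}.

We call $u\in\bR^m$ a \emph{potential} if
$$
r_{kj}:=\mu-\ell_k+u_k-u_j\ge0\qquad\text{for every edge }k\to j,
$$
or equivalently if $u_j\le u_k+D(k,j)$ for all $k,j$.
An edge with $r_{kj}=0$ is \emph{tight}.
To a potential we attach the nonnegative matrix $\mM=\mM(u)$ given by
\begin{equation}\label{eq:M}
M_{kj}=\begin{cases}\theta_kq_{kj}e^{u_k+\mu/2},& k\to j\text{ is a tight edge},\\0,&\text{otherwise}.\end{cases}
\end{equation}
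A class of $\mM$ is a strongly connected component of the graph of tight edges.
It is \emph{basic} if its diagonal block has Perron root one.
Finally, let $\gamma_a$ be the Perron root of the matrix on $C_a$ whose entries are $\theta_kq_{kj}e^{D(o_a,k)+\mu/2}$ on critical edges and zero elsewhere.

\begin{proposition}[Selection]\label{prop:selection}
Among the potentials for which $\mM(u)$ has spectral radius at most one there is a componentwise largest, namely
\begin{equation}\label{eq:u}
u_j=\min_a\{D(o_a,j)-\log\gamma_a\}.
\end{equation}
For this potential, every phase can be reached from a basic class along tight edges.
\end{proposition}

\begin{proof}
Let $u$ be any potential. The sum of $r_{kj}$ around a cycle is the cost of the cycle, so a cycle is critical exactly when all its edges are tight.
Thus the nonzero irreducible diagonal blocks of $\mM(u)$ are those on the sets $C_a$, and they are supported on the critical edges.
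For $k\in C_a$ there is a tight path from $o_a$ to $k$, whence $u_k=u_{o_a}+D(o_a,k)$.
The block on $C_a$ therefore has Perron root $\gamma_ae^{u_{o_a}}$.

Consequently the spectral radius is at most one if and only if $u_{o_a}\le-\log\gamma_a$ for all $a$.
Every such potential is bounded above by the right-hand side of~\eqref{eq:u}.
That right-hand side is a potential by the triangle inequality, and it satisfies the constraints because $D(o_a,o_a)=0$.

Now let $u$ be given by~\eqref{eq:u}, and let $a$ attain the minimum for $j$. Then
$$
u_j\le u_{o_a}+D(o_a,j)\le-\log\gamma_a+D(o_a,j)=u_j .
$$
Both inequalities are equalities. Hence $C_a$ is basic, and a cheapest path from $o_a$ to $j$ is tight.
\end{proof}

From now on $u$ is given by~\eqref{eq:u}.
Let $\kappa_j+1$ be the largest number of basic classes met by a tight path that ends in $j$.
By Proposition~\ref{prop:selection}, $\kappa_j\ge0$.
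Let $d$ be the least common multiple of the periods of the basic classes, and set
$$
u_*=\min_ju_j,\qquad \kappa_*=\max\{\kappa_j:u_j=u_*\},\qquad E_*=\{j:u_j=u_*,\ \kappa_j=\kappa_*\}.
$$
Part (i) of the next lemma is a case of the known growth rates for powers of a nonnegative matrix~\cite{FS}. We include the short proof.

\begin{lemma}[Perturbed powers]\label{lem:powers}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $j$, $\sum_k(\mM^N)_{kj}\asymp N^{\kappa_j}$ as $N\to\infty$.
\item Let $\eta>0$, and let complex row vectors satisfy $a_{N+1}=a_N\mM+\varepsilon_N$, with $|a_0|\le K$ and $|\varepsilon_N|\le Ke^{-\eta N}$. Then there is a vector $a_\infty$ such that
$$
\bigl|N^{-\kappa_j}(a_N)_j-(a_\infty)_j\bigr|\le CK/N,\qquad N=d,2d,\ldots,
$$
where $C$ depends only on $\mM$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (i) is the total weight of the tight paths of length $N$ that end in $j$.
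Such a path visits a sequence of distinct classes, and there are finitely many choices for this sequence and the connecting edges.
The weight of the paths of length $l$ inside a class is bounded if the class is basic, and decays geometrically in $l$ otherwise.
Convolving these bounds gives $O(N^{\kappa_j})$.

For the lower bound, fix a tight path to $j$ which starts in a basic class and meets $\kappa_j$ further basic classes.
At one vertex of each further class insert loops whose length is a multiple of $d$ between a large constant and $N/(2m)$.
Then extend the path backwards inside the first class until its length is $N$.
For each choice of lengths, the Perron--Frobenius theorem bounds the total weight away from zero.
The number of choices is of order $N^{\kappa_j}$, and different choices give different paths.

For (ii), note that the eigenvalues of $\mM$ of modulus one are $d$-th roots of unity.
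By the Jordan form, on each residue class modulo $d$ the entry $(\mM^N)_{kj}$ is a polynomial in $N$ plus a geometrically small term.
By (i) the degree is at most $\kappa_j$. Hence
$$
(\mM^N)_{kj}=P_{kj}(N)N^{\kappa_j}+O\bigl((N+1)^{\kappa_j-1}\bigr),
$$
where $\mP(N)$ is $d$-periodic on $\mathbb Z$.
Substituting this into $a_N=a_0\mM^N+\sum_{l<N}\varepsilon_l\mM^{N-1-l}$ proves the claim, with $a_\infty=a_0\mP(0)+\sum_{l\ge0}\varepsilon_l\mP(-1-l)$.
\end{proof}

\begin{remark}[Related selection rules]
Perron roots of critical classes were used by Akian, Bapat and Gaubert~\cite{ABG} to find the asymptotic Perron vector of a matrix with exponentially scaled entries.
A largest subsolution under constraints on the critical set is also what the vanishing discount limit selects in weak KAM theory~\cite{DFIZ}.
In Proposition~\ref{prop:selection} the potential enters the Perron root itself, through the factor $e^{u_k}$ in~\eqref{eq:M}.
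\end{remark}

\section{The spatial recursion at infinity}\label{sec:recursion}
We treat two families of distribution functions together.
In the \emph{stationary case}, $w=0$ and $\Lambda_j$ is given by~\eqref{eq:stationary}.
In the \emph{discounted case}, $w>0$ and
\begin{equation}\label{eq:discounted}
\Lambda_j(b)=\sum_{N\ge1}\bE_{x,i}[e^{-wT_N};X_N\le b,\ J_N=j].
\end{equation}
In both cases $d\Lambda_j$ is a finite nonzero measure without atoms.
Let $\Phi_j(s)=\int e^{-sy}\,d\Lambda_j(y)$.
Conditioning on the last step in~\eqref{eq:embedded} gives
\begin{equation}\label{eq:recursion}
\Phi_j(s)=F_j(s)+\sum_{k}\frac{\theta_kq_{kj}}{z_k+p_ks}\,\Phi_k(p_ks),
\end{equation}
where $F_j=0$ in the stationary case and $F_j(s)=\theta_iq_{ij}e^{-p_ixs}/(z_i+p_is)$ in the discounted case.
This is the forward counterpart of the recursion in~\cite{DP}, which couples $s$ to $s/p_k$.

Set $\phi_0=\pi$ in the stationary case and $\phi_0=\pi/2$ in the discounted case.
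Then $\Phi_j$ is holomorphic, and~\eqref{eq:recursion} holds, for $|\arg s|<\phi_0$.
In the stationary case this follows from~\eqref{eq:product} and $R_l\ge\underline\theta\,\bar p^{\,-l}$.
For $|\Im v|<\phi_0/\mu$ define the row vector $h(v)$ by
\begin{equation}\label{eq:h}
h_j(v)=e^{\mu v^2/2}\,\Phi_j(e^{\mu v-u_j}).
\end{equation}
If $s=e^{\mu v-u_j}$ and $k\to j$ is an edge, then $p_ks=e^{\mu v'-u_k}$ with $v'=v-1+r_{kj}/\mu$. Moreover,
$$
\frac{\mu v^2}{2}-\frac{\mu v'^2}{2}-\mu v'=\frac\mu2-r_{kj}v-\frac{r_{kj}^2}{2\mu}.
$$
Therefore~\eqref{eq:recursion} becomes
\begin{equation}\label{eq:hrec}
h_j(v)=e^{\mu v^2/2}F_j(e^{\mu v-u_j})+\sum_{k:\,k\to j}A_{kj}(v)\,h_k\Bigl(v-1+\frac{r_{kj}}\mu\Bigr),
\end{equation}
with
$$
A_{kj}(v)=\theta_kq_{kj}e^{u_k+\mu/2}\,\frac{\exp\bigl(-r_{kj}v-r_{kj}^2/(2\mu)\bigr)}{1+z_ke^{u_j+\ell_k-\mu v}} .
$$
The tight edges now all carry the same unit shift, whatever the arithmetic relations between the $\ell_k$, and the other edges have exponentially small coefficients.

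\begin{proposition}[Asymptotics of the transform]\label{prop:transform}
In both cases the limits
\begin{equation}\label{eq:omega}
\omega_j(v)=\lim_{N\to\infty,\ N\in d\bN}N^{-\kappa_j}h_j(v+N)
\end{equation}
exist for $|\Im v|<\phi_0/\mu$. They are holomorphic, $d$-periodic and strictly positive on $\bR$.
For every $\phi<\phi_0$, uniformly in $|\Im v|\le\phi/\mu$,
\begin{equation}\label{eq:hasymp}
h_j(v)=(\Re v)^{\kappa_j}\bigl(\omega_j(v)+O(1/\Re v)\bigr),\qquad \Re v\to\infty .
\end{equation}
\end{proposition}

\begin{proof}
All estimates are uniform in the strip $|\Im v|\le\phi/\mu$.
Let $\delta$ be the minimum of $\mu$ and of the positive $r_{kj}$, and put $\eta=\delta/2$.
As $\Re v\to\infty$ we have $A_{kj}(v)=M_{kj}+O(e^{-\delta\Re v})$.
The forcing term in~\eqref{eq:hrec} decays faster than any exponential, because $\Re s\ge|s|\cos\phi$ in the discounted case.

We first show that $h(v)=O(e^{\eta\Re v})$.
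The row vector $g=(1,\ldots,1)\sum_{N\ge0}e^{-\eta N/2}\mM^N$ is finite and positive, and $g\mM\le e^{\eta/2}g$.
Let $K(R)$ be the maximum of $|h_j(v)|e^{-\eta\Re v}/g_j$ over all $j$ and all $v$ in the strip with $1\le|e^{\mu v-u_j}|\le R$. It is finite by continuity.
As $\Re v\to\infty$,
$$
\sum_{k:\,k\to j}|A_{kj}(v)|\,e^{-\eta(1-r_{kj}/\mu)}g_k\longrightarrow e^{-\eta}(g\mM)_j\le e^{-\eta/2}g_j .
$$
The arguments on the right of~\eqref{eq:hrec} correspond to the points $p_ks$, which have smaller modulus than $s$.
Hence, for a sufficiently large $R_0\ge1/\underline p$ and all $R\ge R_0$,
$$
K(R)\le\max\bigl\{K(R_0),\,1+e^{-\eta/4}K(R)\bigr\}.
$$
It follows that $K(R)$ is bounded, as claimed.

Inserting this bound in~\eqref{eq:hrec} gives $h(v+1)=h(v)\mM+O(e^{-\eta\Re v})$.
We apply Lemma~\ref{lem:powers}(ii) to $a_N=h(v+N)$, with $v$ in a compact part of the strip.
The limit~\eqref{eq:omega} then exists uniformly, with error $O(1/N)$.
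This gives holomorphy, periodicity and~\eqref{eq:hasymp}.

For real $v\ge0$ all terms in~\eqref{eq:hrec} are nonnegative.
Keeping only the tight edges, we obtain $h(v+1)\ge(1+Ce^{-\mu v})^{-1}h(v)\mM$.
Thus $h(v+N)\ge c\,h(v)\mM^N$ with $c>0$ independent of $N$.
Every entry of $h(v)$ is positive, so Lemma~\ref{lem:powers}(i) yields $\omega_j(v)>0$.
\end{proof}

We invert the transform by the saddle-point method, as is done in the scalar case in~\cite{DFHN}.
For small $b$, let $n_j(b)$ be the root larger than $1/\mu$ of
\begin{equation}\label{eq:n}
b=ne^{u_j-\mu n},\qquad\text{and put}\qquad \cE(n)=\frac{e^{n-\mu n^2/2}}{\sqrt{2\pi n}} .
\end{equation}
Define $n_*(b)$ in the same way, with $u_*$ in place of $u_j$.
In terms of $L=\log(1/b)$, we have $\mu n_j(b)=L+\log(L/\mu)+u_j+o(1)$, and one further iteration of~\eqref{eq:n} gives
$$
\cE(n_j(b))\sim\sqrt{\frac{\mu}{2\pi L}}\;b^{-1/\mu}\exp\Bigl(-\frac{(L+\log(L/\mu)+u_j)^2}{2\mu}\Bigr).
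$$

\begin{theorem}[Left tail]\label{thm:tail}
In both cases, as $b\downarrow0$,
\begin{equation}\label{eq:tail}
\Lambda_j(b)=n^{\kappa_j}\cE(n)\bigl(\omega_j(n)+O(1/n)\bigr),\qquad n=n_j(b).
\end{equation}
\end{theorem}

\begin{proof}
Put $s_0=n/b=e^{\mu n-u_j}$.
By~\eqref{eq:recursion}, $\Phi_j(s)=O(1/|s|)$ for $\Re s>0$. The inversion formula therefore converges absolutely, and
\begin{equation}\label{eq:inversion}
\Lambda_j(b)=\frac{1}{2\pi}\int_{\bR}e^{n(1+\ii y)}\,\Phi_j\bigl(s_0(1+\ii y)\bigr)\frac{dy}{1+\ii y}.
\end{equation}

For $|y|\le1$ we use~\eqref{eq:hasymp} at $v=n+\mu^{-1}\log(1+\ii y)$. This part of~\eqref{eq:inversion} equals
$$
\frac{n^{\kappa_j}e^{n-\mu n^2/2}}{2\pi}\int_{-1}^1e^{n(\ii y-\log(1+\ii y))}\bigl(f_n(y)+O(1/n)\bigr)dy,
$$
where
$$
f_n(y)=\frac{e^{-\log^2(1+\ii y)/(2\mu)}}{1+\ii y}\;\omega_j\Bigl(n+\frac{\log(1+\ii y)}{\mu}\Bigr).
$$
By periodicity, $f_n$ and its first two derivatives are bounded uniformly in $n$.
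The exponential in the integral has modulus $(1+y^2)^{-n/2}$, and its exponent is $n(-y^2/2+\ii y^3/3+O(y^4))$.
The first-order corrections in Laplace's method are odd in $y$, so the integral equals $\sqrt{2\pi/n}\,(\omega_j(n)+O(1/n))$.
This gives the right-hand side of~\eqref{eq:tail}.

For $|y|>1$, let $s=s_0(1+\ii y)$ and $N=\lfloor\log s_0/(2\bar\ell)\rfloor$.
Then $N\asymp n$, and $p_\alpha s_0\ge\sqrt{s_0}$ for every word of length at most $N$. For these words,
$$
\frac1{|z_k+p_\alpha s|}\le\frac{1}{p_\alpha s_0|1+\ii y|}\le\frac{1+\bar z/\sqrt{s_0}}{|1+\ii y|}\cdot\frac1{z_k+p_\alpha s_0},
\qquad |\Phi_k(p_\alpha s)|\le\Phi_k(p_\alpha s_0).
$$
Iterate~\eqref{eq:recursion} $N$ times at $s$, and compare with the same iteration at $s_0$, in which every term is nonnegative.
For small $b$, the terms that still contain $\Phi$ have total modulus at most $2|1+\ii y|^{-N}\Phi_j(s_0)$.
Each forcing term is at most $\bar\theta e^{-x\sqrt{s_0}}/|y|$ in modulus, and the moduli of the coefficients at depth $l$ sum to at most $(m\bar\theta/\sqrt{s_0})^l$. Thus
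$$
|\Phi_j(s)|\le2(1+y^2)^{-N/2}\Phi_j(s_0)+Ce^{-x\sqrt{s_0}}/|y| .
$$
The range $|y|>1$ contributes $O\bigl(e^n2^{-N/2}\Phi_j(s_0)+e^{n-x\sqrt{s_0}}\bigr)$ to~\eqref{eq:inversion}.
Since $\Phi_j(s_0)=O(n^{\kappa_j}e^{-\mu n^2/2})$, this is exponentially small in $n$ relative to the main term.
\end{proof}

By~\eqref{eq:n}, the derivative of $n-\mu n^2/2$ with respect to $\log b$ equals $n$, and that of $n$ is bounded.
Hence Theorem~\ref{thm:tail} implies, for fixed $y\ge0$,
\begin{equation}\label{eq:ratios}
\frac{\Lambda_k(b)}{\Lambda_j(b)}=b^{(u_k-u_j)/\mu+o(1)},\qquad
\frac{\Lambda_j(be^{-y/n_*(b)})}{\Lambda_j(b)}\longrightarrow e^{-y}.
\end{equation}

\begin{remark}[Scalar check]\label{rem:scalar}
For $m=1$ we have $\mu=\log(1/p)$, $e^u=\sqrt p/\theta$, $\kappa=0$ and $d=1$.
In the stationary case $\Phi(e^{\mu v-u})=\lambda\prod_{l\ge1}(1+p^{l-1/2-v})^{-1}$, and Jacobi's triple product gives
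$$
\omega(v)=\frac{\lambda\prod_{l\ge1}(1-p^l)}{\sum_{l\in\mathbb Z}p^{(l-v)^2/2}} .
$$
Formula~\eqref{eq:tail} then has the known form of~\cite[Proposition~1]{DFHN}.
\end{remark}

\section{The downward problem at small levels}\label{sec:downward}
The functions $\Lambda_j$ count all jumps into $[0,b]$, whereas the passage problem concerns only the first.
By~\eqref{eq:ratios}, different phases can have different orders of magnitude, so later visits must be controlled separately in each phase.
Let $\sigma_0=\sigma$, and for $w>0$ let $\sigma_w$ be an independent exponential time of rate $w$. Define
$$
\Gamma_j^{y,k}(b)=\sum_{N\ge1}\Pr_{y,k}(T_N<\sigma_w,\ X_N\le b,\ J_N=j),\qquad \Gamma_j=\Gamma_j^{x,i}.
$$
Thus $\Gamma_j=\Lambda_j$ in the discounted case and $\Gamma_j=\Lambda_j\,\bE_{x,i}\sigma$ in the stationary case.

\begin{lemma}[First visit]\label{lem:first}
Fix $w\ge0$ and $0<\epsilon<\underline\ell/\mu$. As $b\downarrow0$, uniformly in $b'\le b$,
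$$
\Pr_{x,i}\bigl(\taub<\sigma_w,\ X(\taub)\le b',\ J(\taub)=j\bigr)=\Gamma_j(b')+O\bigl(b^\epsilon\,\Gamma_j(b)\bigr).
$$
\end{lemma}

\begin{proof}
For $b<x$, the time $\taub$ is a jump epoch. By the strong Markov property, $\Gamma_j(b')$ exceeds the probability in the statement by
\begin{equation}\label{eq:excess}
\bE_{x,i}\bigl[\Gamma_j^{X(\taub),J(\taub)}(b');\ \taub<\sigma_w\bigr].
\end{equation}
In particular, $\Pr_{x,i}(\taub<\sigma_w,J(\taub)=k)\le\Gamma_k(b)$ for every $k$.

Fix $k$, and let $l\ge1$ be the least number of edges in a nonempty path from $k$ to $j$.
Starting in phase $k$, the event $\{X_N\le b,J_N=j\}$ requires $N\ge l$.
By~\eqref{eq:embedded} it also requires each of $\xi_{N-l},\ldots,\xi_{N-1}$ to be at most $\bar\theta\,\underline p^{-l}b$.
These variables are independent of $\{T_{N-l}<\sigma_w\}$. Hence, for $y\le b$,
$$
\Gamma_j^{y,k}(b)\le Cb^l\sum_{N\ge0}\Pr_{y,k}(T_N<\sigma_w)\le C'b^l .
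$$
The last sum is bounded by Lemma~\ref{lem:regeneration} if $w=0$, and by $1+\bar\lambda/w$ if $w>0$.

Since $u$ is a potential, $u_j-u_k\le l(\mu-\underline\ell)$.
By~\eqref{eq:ratios}, the contribution of $\{J(\taub)=k\}$ to~\eqref{eq:excess} is therefore at most
$$
C'b^l\,\Gamma_k(b)=b^{\,l+(u_k-u_j)/\mu+o(1)}\,\Gamma_j(b)\le b^{\,\underline\ell/\mu+o(1)}\,\Gamma_j(b).
$$
Summing over $k$ completes the proof.
\end{proof}

\begin{theorem}[Downward passage matrix]\label{thm:matrix}
Let $\mQ$ be irreducible, and fix $w>0$, $x>0$ and $i,j\in E$.
There is a strictly positive, real-analytic, $d$-periodic function $\omega_j^{w,x,i}$ such that, as $b\downarrow0$,
$$
\mZ_{ij}(w;x\downarrow b)=n^{\kappa_j}\cE(n)\bigl(\omega_j^{w,x,i}(n)+O(1/n)\bigr),\qquad n=n_j(b).
$$
It is the limit~\eqref{eq:omega} in the discounted case.
\end{theorem}

\begin{proof}
The left-hand side equals $\Pr_{x,i}(\taub<\sigma_w,J(\taub)=j)$. Apply Lemma~\ref{lem:first} with $b'=b$, and then Theorem~\ref{thm:tail}.
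\end{proof}

In the rest of the paper, $\Lambda_j$, $\Phi_j$, $h_j$ and $\omega_j$ refer to the stationary case, so they do not depend on $(x,i)$. We put $\Omega=\sum_{j\in E_*}\omega_j$.

\begin{theorem}[Time, undershoot and phase]\label{thm:mean}
Let $\mQ$ be irreducible, fix $x>0$ and $i\in E$, and write $n=n_*(b)$. As $b\downarrow0$,
\begin{equation}\label{eq:mean}
\frac1{\bE_{x,i}\taub}=n^{\kappa_*}\cE(n)\bigl(\Omega(n)+O(1/n)\bigr).
\end{equation}
For $t,y\ge0$ and $j\in E$,
\begin{equation}\label{eq:joint}
\Pr_{x,i}\Bigl(\frac{\taub}{\bE_{x,i}\taub}>t,\ n\log\frac{b}{X(\taub)}\ge y,\ J(\taub)=j\Bigr)
=e^{-t-y}\,\frac{\omega_j(n)}{\Omega(n)}\,\mathbf 1\{j\in E_*\}+o(1).
\end{equation}
Moreover, $\Pr_{x,i}(J(\taub)=j)=b^{(u_j-u_*)/\mu+o(1)}$.
\end{theorem}

\begin{proof}
We omit the subscript $(x,i)$. Let $\Lambda=\sum_j\Lambda_j$ and $\chi_b=\Pr(\taub<\sigma)$. By Lemma~\ref{lem:first},
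\begin{equation}\label{eq:chi}
\chi_b=\Lambda(b)\,\bE\sigma\,\bigl(1+O(b^\epsilon)\bigr).
\end{equation}
Summing over excursions gives $\bE\taub=\bE[\taub\wedge\sigma]/\chi_b$.
By the strong Markov property at $\taub$ and Lemma~\ref{lem:regeneration}, $\bE[\taub\wedge\sigma]=\bE\sigma+O(\chi_b)$.
Hence $1/\bE\taub=\Lambda(b)(1+O(b^\epsilon))$.
By~\eqref{eq:tail} and~\eqref{eq:ratios}, the phases outside $E_*$ contribute a fraction $O(1/n)$ of $\Lambda(b)$. This proves~\eqref{eq:mean}.

The exponential limit follows from the classical regenerative argument of Keilson~\cite{Keilson}.
Write $\taub=S+S'$, where $S$ is the total length of the excursions before the first one that enters $[0,b]$.
Then $S$ is independent of that excursion, and $\chi_b\,\bE S'\le\bE[\sigma;\taub<\sigma]\to0$.
For $s>0$, dominated convergence gives
$$
\bE e^{-s\chi_bS}=\frac{\chi_b}{\chi_b+\bE[1-e^{-s\chi_b\sigma};\sigma<\taub]}\longrightarrow\frac1{1+s\,\bE\sigma}.
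$$
Thus $\taub/\bE\taub$ is asymptotically standard exponential, and asymptotically independent of the state at $\taub$.
By regeneration, Lemma~\ref{lem:first} and~\eqref{eq:chi}, that state satisfies
$$
\Pr\bigl(X(\taub)\le b',\ J(\taub)=j\bigr)=\frac{\Lambda_j(b')+O(b^\epsilon\Lambda_j(b))}{\Lambda(b)},\qquad b'\le b.
$$
The remaining claims follow from~\eqref{eq:tail} and~\eqref{eq:ratios}, on taking $b'=be^{-y/n}$ and $b'=b$.
\end{proof}

\begin{remark}[Alternating phases]
Let $m=2$ and $q_{12}=q_{21}=1$. Then $\mu=(\ell_1+\ell_2)/2$, $d=2$, $\kappa_1=\kappa_2=0$ and
$$
e^{u_1}=\sqrt{p_2/(\theta_1\theta_2)},\qquad e^{u_2}=\sqrt{p_1/(\theta_1\theta_2)} .
$$
If $p_1<p_2$, the level $b$ is crossed by the weaker decrease with probability $b^{(\ell_1-\ell_2)/(\ell_1+\ell_2)+o(1)}$.
\end{remark}

\begin{remark}[Competing cycles]
Take the edges $1\to1$, $1\to2$, $2\to2$, $2\to3$ and $3\to1$, with $p_1=p_2=p<p_3$, and write $g_k=\theta_kq_{kk}$.
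The critical components are the two loops, and~\eqref{eq:u} gives
$$
e^{u_1}=\frac{\sqrt p}{\max\{g_1,\,g_2p/p_3\}},\qquad e^{u_2}=e^{u_3}=\frac{\sqrt p}{\max\{g_1,g_2\}} .
$$
If $g_1\ne g_2$, then $\kappa_*=0$. If $g_1=g_2$, then $\kappa_*=1$, and the mean passage time is shortened by a factor of order $\log(1/b)$.
If $g_1<g_2$, the probability of passage in phase $1$ decays as $b$ to the power $\log\min\{g_2/g_1,p_3/p\}/\log(1/p)+o(1)$.
Thus the rates, and not only the factors, enter the exponents.
\end{remark}

\section{Persistence of the oscillation}\label{sec:oscillation}
The functions $\omega_j$ collect contributions from infinitely many phase words, and a word $\alpha$ shifts the logarithmic scale by $\log p_\alpha$.
In general these shifts are dense modulo the period, so the oscillations might be expected to cancel for some parameters. The next theorem excludes this.

\begin{theorem}[Exact strip of analyticity]\label{thm:oscillation}
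Let $\mQ$ be irreducible, and let $\omega=\sum_{j\in E'}\omega_j$ be a sum of stationary factors over a nonempty set $E'\subset E$.
Then $\omega$ is holomorphic for $|\Im v|<\pi/\mu$, and it has no holomorphic extension to a strip $|\Im v|<\phi/\mu$ with $\phi>\pi$.
In particular, none of $\omega_1,\ldots,\omega_m$ and $\Omega$ is constant.
\end{theorem}

We call a function on $\bR$ almost periodic if it is a uniform limit of trigonometric polynomials with real frequencies.
Let $\cA$ be the algebra of polynomials in $y\in\bR$ whose coefficients are almost periodic functions of $y$.
An almost periodic function that tends to zero at $+\infty$ vanishes identically.
Applying this to the leading coefficient shows that the same is true of every element of $\cA$.
Define
$$
G_j(\zeta)=\int_0^\infty\frac{s^\zeta\,\Phi_j(s)}{\theta_j+s}\,ds,\qquad \Re\zeta>-1 .
$$
The integral converges by Proposition~\ref{prop:transform}.

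\begin{lemma}[Mellin transform on a vertical line]\label{lem:mellin}
The function $y\mapsto\cosh(\pi y)\,G_j(\tfrac12+\ii y)$ belongs to $\cA$.
\end{lemma}

\begin{proof}
Let $\psi(s)=\prod_{l\ge0}(1+s/R_l)^{-1}$. By~\eqref{eq:product},
$$
\frac{\Phi_j(s)}{\theta_j+s}=\frac{\nu}{\theta_j}\,\bE[\psi(s);I_0=j].
$$
All constants below are deterministic.
By~\eqref{eq:R}, $R_{l'}/R_l\ge c\,\bar p^{\,-(l'-l)}$ for $l'\ge l$.
Hence the poles of $\psi$ have order at most some constant $K$, and the ratios $R_{l'}/R_l$ can take only finitely many values in $[1/2,2]$.
Choose $\epsilon\in(0,1/4)$ so that every such ratio either equals $1$ or is at distance at least $2\epsilon$ from $1$.

On the circle $|s+R_l|=\epsilon R_l$ we then have, for every $l'$,
$$
|1+s/R_{l'}|\ge\max\{\epsilon R_l/R_{l'},\ 1-2R_l/R_{l'}\}.
$$
The product of these bounds over $l'>l$ is bounded away from zero. The product over $l'\le l$ is at least $(\epsilon c)^{l+1}\bar p^{\,-l(l+1)/2}$. Therefore, on this circle,
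\begin{equation}\label{eq:circle}
|\psi(s)|\le C^{l+1}\bar p^{\,l^2/2}.
\end{equation}
Since $|\psi(s)|\le|\psi(-|s|)|$, the same bound holds on the circle $|s|=(1+\epsilon)R_l$.

Let $\zeta=\frac12+\ii y$, so that $\sin\pi\zeta=\cosh\pi y$.
Integrate $(-s)^\zeta\psi(s)$ over a keyhole contour around the positive axis, with outer radius $(1+\epsilon)R_l$.
By~\eqref{eq:circle} and $R_l\le\bar\theta\,\underline p^{-l}$, the outer circle contributes $o(1)$ as $l\to\infty$. Hence
$$
\cosh(\pi y)\int_0^\infty s^\zeta\psi(s)\,ds=-\pi\sum\operatorname{Res}\bigl((-s)^\zeta\psi(s)\bigr)
=\sum_{l\ge0}\sum_{r<K}a_{l,r}\,R_l^{\zeta+1}\binom{\zeta}{r}.
$$
Here each pole is assigned to the first index $l$ at which it occurs, and the last equality comes from the substitution $s=-R_l(1+t)$.
The random coefficients $a_{l,r}$ do not depend on $\zeta$. By Cauchy's estimate they satisfy the bound in~\eqref{eq:circle}, with a larger $C$.

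Each $R_l$ takes finitely many values, so $\bE[a_{l,r}R_l^{\zeta+1};I_0=j]$ is a trigonometric polynomial in $y$.
The sum of these polynomials over $l$ converges uniformly, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oscillation}]
Holomorphy for $|\Im v|<\pi/\mu$ was shown in Proposition~\ref{prop:transform}.
Multiplying~\eqref{eq:recursion} by $s^\zeta$ and integrating gives
$$
\theta_jG_j(\zeta)+G_j(\zeta+1)=\sum_k\theta_kq_{kj}e^{\ell_k(\zeta+1)}G_k(\zeta).
$$
Set $H_j(\zeta)=e^{u_j\zeta-\mu\zeta^2/2}G_j(\zeta)$. The row vector $H$ then satisfies $H(\zeta+1)=H(\zeta)\mB(\zeta+1)$, where
$$
B_{kj}(\zeta)=\theta_ke^{u_k+\mu/2}\bigl(q_{kj}e^{-r_{kj}\zeta}-\mathbf 1\{k=j\}\,e^{-\mu\zeta}\bigr)
$$
and the first term is zero if $q_{kj}=0$.
Take $\zeta=\frac12+\ii y$. We compute the limit of $N^{-\kappa_j}H_j(\zeta+N)$ along $N\in d\bN$ in two ways.

First, $H(\zeta+N)=H(\zeta)\mPi_N(y)$ with $\mPi_N(y)=\mB(\zeta+1)\cdots\mB(\zeta+N)$.
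Uniformly in $y$, $\mB(\zeta+N)=\mM+O(e^{-\delta N})$, with $\delta$ as in the proof of Proposition~\ref{prop:transform}.
Choose a matrix norm in which $\|\mM\|\le e^{\delta/2}$. Then $\mPi_N=O(e^{\delta N/2})$, and so $\mPi_{N+1}=\mPi_N\mM+O(e^{-\delta N/2})$.
By Lemma~\ref{lem:powers}(ii), $N^{-\kappa_j}(\mPi_N(y))_{kj}$ converges uniformly in $y$ to a limit $V_{kj}(y)$.
The entries of $\mPi_N$ are trigonometric polynomials, so $V_{kj}$ is almost periodic.

Second, the substitution $s=e^{\mu v-u_j}$ gives
$$
H_j(\zeta+N)=\mu\int_\bR e^{-\mu(v-N-\zeta)^2/2}\,\frac{h_j(v)}{1+\theta_je^{u_j-\mu v}}\,dv .
$$
For fixed $y$, the part over $v<0$ tends to zero because $\Phi_j$ is bounded on $(0,\infty)$.
In the part over $v\ge0$ we replace $v$ by $v+N$ and use~\eqref{eq:hasymp} and dominated convergence.
The limit of $N^{-\kappa_j}H_j(\zeta+N)$ is $\mu\int_\bR e^{-\mu(v-\zeta)^2/2}\omega_j(v)\,dv$.

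Equate the two limits, sum over $j\in E'$, and multiply by $e^{\mu\zeta^2/2}\cosh\pi y$. This yields
\begin{equation}\label{eq:key}
\mu\cosh(\pi y)\int_\bR e^{\mu\zeta v-\mu v^2/2}\,\omega(v)\,dv
=\sum_{k\in E}\sum_{j\in E'}e^{u_k\zeta}\cosh(\pi y)\,G_k(\zeta)\,V_{kj}(y).
\end{equation}
By Lemma~\ref{lem:mellin}, this function of $y$ belongs to $\cA$. It is positive at $y=0$, because $\omega>0$.

Suppose that $\omega$ extends to $|\Im v|<\phi/\mu$ with $\phi>\pi$, and take $\phi'\in(\pi,\phi)$.
The extension is periodic, hence bounded on $|\Im v|\le\phi'/\mu$.
Moving the line of integration to $\Im v=\phi'/\mu$ shows that the left-hand side of~\eqref{eq:key} is $O(e^{-(\phi'-\pi)y})$ as $y\to+\infty$.
A nonzero element of $\cA$ cannot tend to zero, so this is a contradiction.
\end{proof}

\begin{remark}
Equivalently, the Fourier coefficients of $\Omega$ on $[0,d]$ satisfy $\limsup_{l\to\infty}|\widehat\Omega_l|^{1/l}=e^{-2\pi^2/(d\mu)}$.
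In Remark~\ref{rem:scalar} the obstruction is visible as a pole at $v=\frac12+\ii\pi/\mu$.
The proof uses $F_j=0$, and we make no claim about the nonconstancy of the discounted factors in Theorem~\ref{thm:matrix}.
\end{remark}

\begin{remark}[Exponential functionals]
After a jump to $(y,j)$, the process reaches $b>y$ before the next jump with probability $e^{-\theta_j(b-y)}$.
The stationary density of $(X,J)$ at $(b,j)$ is therefore
$$
c_j\int_0^be^{-\theta_j(b-y)}\,d\Lambda_j(y)=c_j\Lambda_j(b)\bigl(1+O(b)\bigr).
$$
Take $q_{kj}=\pi_j$, $c_k=1$, $\lambda_k=\lambda$ and $p_1<\cdots<p_m$.
The stationary level then has the law of $\int_0^\infty e^{-Y_t}dt$, where $Y$ is a compound Poisson process with L\'evy measure $\lambda\sum_k\pi_k\delta_{\ell_k}$.
Here $\mu=\ell_1$, $d=1$, $\kappa_j=0$ and $e^{u_j}=\sqrt{p_1}/(\lambda\pi_1)$ for all $j$.
Thus the exponential functional of any driftless compound Poisson subordinator with finitely many jump sizes has density $\cE(n)(\Omega(n)+O(1/n))$ as $b\downarrow0$, where $n=n_*(b)$ and $\Omega$ is nonconstant.
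\end{remark}

\section{The running infimum}\label{sec:infimum}
Since $\{\uX_t>b\}=\{\taub>t\}$, Theorem~\ref{thm:mean} can be inverted. For $t>1$ put
$$
\rho_t=\sqrt{\frac{2\log t}{\mu}},\qquad \beta_t=\rho_t\,e^{u_*-1-\mu\rho_t},
$$
and
$$
a_t=\Bigl(\kappa_*-\frac12\Bigr)\log\rho_t+\log\frac{\Omega(\rho_t+1/\mu)}{\sqrt{2\pi}}-\frac1{2\mu}.
$$

\begin{theorem}[Running infimum]\label{thm:infimum}
Let $\mQ$ be irreducible, and fix $x>0$ and $i\in E$. Then, $\Pr_{x,i}$-almost surely as $t\to\infty$,
\begin{equation}\label{eq:as}
\frac{\uX_t}{\beta_t}=1+O\Bigl(\frac{\log\log t}{\sqrt{\log t}}\Bigr).
\end{equation}
Moreover, for every $y\in\bR$,
\begin{equation}\label{eq:gumbel}
\lim_{t\to\infty}\Pr_{x,i}\Bigl(\rho_t\log\frac{\beta_t}{\uX_t}-a_t<y\Bigr)=\exp(-e^{-y}).
\end{equation}
If $\Omega$ is replaced by a positive constant in the definition of $a_t$, there is no limit in distribution.
\end{theorem}

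\begin{proof}
Write $\rho=\rho_t$, and let $b=\beta_te^{-y/\rho}$ with $y=O(\log\rho)$.
Set $n_*(b)=\rho+1/\mu+\Delta$. Equation~\eqref{eq:n} gives
$$
\mu\Delta=\log\frac{n_*(b)}{\rho}+\frac y\rho=\frac{y+1/\mu}{\rho}+O\Bigl(\frac{\log\rho}{\rho^2}\Bigr).
$$
Since $\mu\rho^2/2=\log t$, for $n=n_*(b)$ we obtain
$$
\frac{\mu n^2}{2}-n=\frac{\mu(\rho+\Delta)^2}{2}-\frac1{2\mu}=\log t+y+\frac1{2\mu}+o(1).
$$
By~\eqref{eq:mean} and the uniform continuity of $\log\Omega$,
\begin{equation}\label{eq:scale}
\frac{t}{\bE_{x,i}\taub}=e^{a_t-y+o(1)} .
\end{equation}
Replacing $y$ by $a_t+y$ and using the exponential limit in Theorem~\ref{thm:mean} proves~\eqref{eq:gumbel}.
By Theorem~\ref{thm:oscillation}, $\log\Omega(\rho_t+1/\mu)$ has more than one limit point.
If this term is replaced by a constant, different subsequences therefore give different translates of the Gumbel law.

For~\eqref{eq:as}, take $t_N=e^N$ and
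$$
b_N^\pm=\beta_{t_N}\exp\bigl(\pm K\rho_{t_N}^{-1}\log\rho_{t_N}\bigr).
$$
If $K$ is large, then~\eqref{eq:scale} shows that eventually $\bE_{x,i}\tau_{\downarrow b_N^+}\le N^{-2}t_N$ and $\bE_{x,i}\tau_{\downarrow b_N^-}\ge N^2t_N$.
Markov's inequality gives $\Pr_{x,i}(\uX_{t_N}>b_N^+)\le N^{-2}$.
Since $\chi_b\sim\bE_{x,i}\sigma/\bE_{x,i}\taub$, the probability that one of the first $\lceil2t_N/\bE_{x,i}\sigma\rceil$ excursions enters $[0,b_N^-]$ is $O(N^{-2})$.
By the strong law of large numbers, these excursions cover $[0,t_N]$ for all large $N$.
The Borel--Cantelli lemma now yields $b_N^-<\uX_{t_N}\le b_N^+$ eventually, almost surely.
Finally, $\uX_t$ is monotone, and $\beta_t/\beta_{t_N}=1+O(1/\rho_t)$ for $t_N\le t\le t_{N+1}$.
This proves~\eqref{eq:as}, and with it~\eqref{eq:intro.inf}.
\end{proof}

\begin{remark}[Relation with the scalar result of~\cite{DGJPS}]
Let $m=1$ and $\theta=1$. At $t=k^N$, the quantity $\beta_t/p$ equals the almost sure equivalent found in~\cite[Theorem~2.2]{DGJPS} for the smallest of the sums $\sum_lp^l\xi_l$ attached to generation $N$ of a $k$-ary tree.
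The factor $p$ appears because those sums correspond to levels just before a jump.
With several phases, the almost sure law depends on the model only through $\mu$ and $u_*$. The integer $\kappa_*$ and the function $\Omega$ first appear in the centring of the fluctuations.
\end{remark}

\end{document}
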